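# Lovász ϑ Function and SVMs on Arbitrary Graphs: Nearly Optimal Kernels in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jethava, Martinsson, Bhattacharyya and Dubhashi proved that a one-class SVM, with an inexpensive kernel, approximates the Lovász ϑ function of $G(n,p)$ within a constant factor with high probability, provided $p(1-p)=\Omega(n^{-1}\log^4 n)$. We remove the assumption that the graph is random and reduce the factor to $1+\varepsilon$. This requires a different kernel, since theirs can lose a factor $\Omega(n)$. For every graph, we construct deterministically an orthogonal labelling whose SVM value is at most $(1+\varepsilon)\vartheta(G)$, using $\tilde O(\varepsilon^{-2}\sqrt n)$ matrix multiplications. For fixed $\varepsilon$ this is $O(n^{2.872})$ arithmetic operations. To our knowledge it is the first subcubic constant-factor approximation of ϑ on general graphs. On random graphs with arbitrary edge probabilities bounded away from 0 and 1, polylogarithmically many multiplications give the factor $1+o(1)$. The construction also recovers a planted clique of size $C\sqrt n$ in subcubic time against a monotone adversary.

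**Keywords:** Lovász ϑ function, orthogonal labellings, kernel learning, random graphs, planted cliques

## 1. Introduction

The function $\vartheta(G)$ of Lovász (1979) bounds the independence number of a graph from above. It is the value of a semidefinite program (SDP) that may have $\Theta(n^2)$ constraints, and this makes it expensive on large graphs.

Jethava et al. (2013) proposed replacing the SDP by a support vector machine (SVM). Each orthogonal labelling of $G$ has a kernel matrix $K$, and the one-class SVM value $\omega(K)$ is at least $\vartheta(G)$. The question is whether a kernel that is cheap to find can make this bound accurate. They studied the **LS** labelling of Luz and Schrijver (2006),
$$K=I+A/\rho,\qquad \rho\ge-\lambda_{\min}(A),\tag{1}$$
where $A$ is the adjacency matrix. Their main result, Theorem 19, concerns $G=G(n,p)$ with $p(1-p)=\Omega(n^{-1}\log^4n)$. It states that for suitable $\rho$,
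$$\omega(K)\le O(1)\,\vartheta(G)\quad\text{with probability }1-O(1/n).\tag{2}$$
They call a family with such a bound an **SVM−ϑ** family. Their Theorems 23 and 26 extend (2) to two planted models.

This paper shows that, with a kernel computable in subcubic time, (2) holds for all graphs and with constant $1+\varepsilon$.

### 1.1 Earlier Work on Approximating ϑ

The order of $\vartheta(G(n,p))$ was found by Juhász (1982) and Coja-Oghlan (2005). Potechin and Xu (2026) recently proved $\vartheta(G(n,1/2))=(1+o(1))\sqrt n$ by constructing an explicit dual witness. Their witness gives a kernel with factor $1+o(1)$ for that distribution.

For general graphs, the methods known to us take more than cubic time.

- Chan et al. (2014) obtain the factor $1+\varepsilon$ with $O(\varepsilon^{-2}n^2\log n)$ matrix exponentials.
- Smoothing (Nesterov, 2007; see also Iyengar et al., 2011), applied to the eigenvalue formula for ϑ, gives a bound of $\tilde O(n/\varepsilon)$ spectral decompositions. The factor $n$ arises because the optimal matrix can have Frobenius norm of order $n\vartheta$.
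- Interior point methods face a Newton system of order $n^2$ when $G$ and its complement are both dense. The bound of Huang et al. (2022) is then essentially the cost of multiplying two $n^2\times n^2$ matrices. These methods depend only logarithmically on $1/\varepsilon$, and remain preferable at high accuracy or on very sparse graphs.

Methods based on projection onto the semidefinite cone are successful for ϑ in practice (Malick et al., 2009). Our inner routine belongs to this family.

### 1.2 Contributions

Our main result, Theorem 12, constructs for every graph a kernel $K$ with
$$\vartheta(G)\le\omega(K)\le(1+\varepsilon)\vartheta(G).$$
The construction is deterministic and uses $\tilde O(\varepsilon^{-2}\sqrt n)$ matrix multiplications. This costs more than writing down (1), but Proposition 3 shows that (1) cannot give a constant factor in general.

Theorem 13 reduces the number of multiplications to $\mathrm{polylog}(n)/\varepsilon^3$ when the edges are independent, with probabilities bounded away from 0 and 1. This class includes models on which (1) loses a factor $\Omega(\sqrt n)$. Theorem 16 applies the construction to planted cliques.

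The SVM value measures the worst vertex of a labelling. We replace the worst vertex by a weighted average over vertices. The main new observation, Lemma 5, is that for every choice of weights this averaged problem has an optimal solution of Frobenius norm at most $\sqrt{\vartheta}$. Combined with an inequality of Coutinho et al. (2024), it lets a gradient method find an exactly feasible, nearly optimal solution in $O(\sqrt n/\varepsilon)$ steps. A logarithmic number of reweightings then takes care of the worst vertex.

#### 1.2.1 Structure of the Paper

Section 2 introduces the averaged problem and bounds its solutions. Section 3 gives the algorithms. Section 4 proves the results for arbitrary, random and planted graphs. The appendices contain two standard numerical lemmas and one probabilistic estimate.

#### 1.2.2 Notation

Let $G=([n],E)$ be a simple graph with $n\ge2$ and complement $\bar G$. We write $\vartheta=\vartheta(G)$, so $1\le\vartheta\le n$. The all-ones vector is $e$, the indicator vector of $S$ is $e_S$, and $J=ee^\top$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Square roots of vectors are entrywise.

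For symmetric matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ is its norm, and $\circ$ is the entrywise product. The matrix $R_+$ is obtained from $R$ by replacing its negative eigenvalues with zero.

Let $L=L(G)$ be the space of symmetric matrices that vanish at all pairs of distinct nonadjacent vertices, and let $P$ be the orthogonal projection onto $L$. The kernels of orthogonal labellings and their SVM values are
$$\mathcal K(G)=\{K\in L:\ K\succeq0,\ K_{ii}=1\ \forall i\},\qquad \omega(K)=\max_{\alpha\ge0}\ \bigl(2e^\top\alpha-\alpha^\top K\alpha\bigr).$$

Running times count real arithmetic operations, including comparisons and square roots. We write $\mathsf M(n)\ge n^2$ for the cost of multiplying two $n\times n$ matrices. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$.

## 2. Lovász ϑ Function, Kernels and Covers

We use two known descriptions of ϑ.

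**Theorem 1 (Jethava et al., 2013, Theorem 3)** *For every graph, $\vartheta(G)=\min_{K\in\mathcal K(G)}\omega(K)$.*

**Theorem 2 (Lovász, 1979)** *The value $\vartheta(G)$ is the minimum of $\lambda_{\max}(R)$ over symmetric $R$ with $R_{ij}=1$ whenever $i=j$ or $i,j$ are nonadjacent.*

For an optimal $R$, the matrix $Q=\vartheta I-R+J$ satisfies
$$Q\in L,\qquad Q\succeq J,\qquad Q_{ii}=\vartheta\quad\text{for all } i.\tag{3}$$

### 2.1 Limits of the LS Labelling

**Proposition 3** *Let $K$ be any kernel of the form (1).*

*(a) For every $n$ divisible by 3, there is a graph with $\vartheta=2$ and $\omega(K)\ge n/9$.*

*(b) Split the vertices into two equal parts. Include edges independently, with probability $1/4$ inside the parts and $3/4$ between them. With high probability, $\vartheta=O(\sqrt n)$ and $\omega(K)\ge n/6$.*

**Proof** Restricting $\alpha$ to multiples of $e$ gives
$$\omega(K)\ge \frac{n^2}{e^\top Ke}\ge\frac{n}{1+n/\rho}.$$

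For (a), take three cliques of size $n/3$ and join the second completely to the other two. The independence number and the clique cover number both equal 2, so $\vartheta=2$. The matrix $A+I$ has the eigenvalue $(1-\sqrt2)n/3$, so $\rho\ge n/8$.

For (b), let $s$ be the $\pm1$ vector of the partition. With high probability $s^\top As=-(1/4+o(1))n^2$, so $\rho\ge n/5$. The graph can be coupled to contain $G(n,1/4)$, and adding edges cannot increase ϑ. Hence $\vartheta=O(\sqrt n)$ by Juhász (1982). ■

### 2.2 Optimal Covers Have Small Norm

**Definition 4** *A cover of $x\in\mathbb R^n$ is a matrix $Y\in L$ with $Y\succeq xx^\top$. The least trace of a cover of $x$ is denoted by $h(x)$.*

This SDP and its dual are both strictly feasible. Therefore both optima are attained, and
$$h(x)=\max\{x^\top Bx:\ B\succeq0,\ PB=I\}.\tag{4}$$
In particular, $\sqrt h$ satisfies the triangle inequality. By (3), the matrix $\operatorname{diag}(x)\,Q\operatorname{diag}(x)$ covers $x$, so
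$$h(x)\le\vartheta\|x\|^2.\tag{5}$$

A positive semidefinite matrix of trace $h$ can have Frobenius norm $h$. An optimal cover of a unit vector is much smaller.

**Lemma 5** *Let $x$ be a unit vector with positive entries. Every cover $Y$ of $x$ with least trace satisfies $\|Y\|_F^2\le h(x)\le\vartheta$.*

**Proof** Write $h=h(x)$ and let $B$ be optimal in (4). Complementary slackness gives $(Y-xx^\top)B=0$. The off-diagonal supports of $Y$ and $B$ are disjoint, and $B_{ii}=1$. Hence
$$Y_{ii}=(YB)_{ii}=x_i(Bx)_i.$$
Write $B_{ij}=v_i^\top v_j$ with unit vectors $v_i$. Then $c=h^{-1/2}\sum_jx_jv_j$ is a unit vector. Putting $z_i=c^\top v_i$, we obtain
$$Y_{ii}=\sqrt h\,x_iz_i.$$

Since $Y_{ii}\ge x_i^2>0$, we can also write $Y_{ij}=\sqrt{Y_{ii}Y_{jj}}\;u_i^\top u_j$ with unit vectors $u_i$. For $i\ne j$, at least one of $u_i^\top u_j$ and $v_i^\top v_j$ vanishes. So, as in Lovász (1979), the vectors $u_j\otimes v_j$ are orthonormal. Bessel's inequality for $u_i\otimes c$ gives
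$$\sum_j z_j^2\,(u_i^\top u_j)^2\le1\qquad\text{for every }i.$$
Using $2x_iz_ix_jz_j\le x_i^2z_j^2+x_j^2z_i^2$ and symmetry, we conclude that
$$\|Y\|_F^2=h\sum_{i,j}x_iz_ix_jz_j(u_i^\top u_j)^2\le h\sum_ix_i^2\sum_jz_j^2(u_i^\top u_j)^2\le h.$$
The bound $h\le\vartheta$ is (5). ■

### 2.3 Repairing an Approximate Cover

A gradient method satisfies $Y\succeq xx^\top$ only approximately. The cost of correcting the error is controlled by
$$\kappa(G)=\max_{X\succeq0,\ X\ne0}\frac{\|X\|_F}{\|PX\|_F}\ \ge 1.$$
The next inequality follows from Lemma 5 of Coutinho et al. (2024), which extends work of Ando and Lin (2015). We include a short proof.

**Lemma 6 (Coutinho et al., 2024)** *For every graph, $\kappa(G)^2\le\vartheta(G)$.*

**Proof** If $X\succeq0$, then $X\circ X\succeq0$. The matrix $Q$ of (3) lies in $L$, and its entries have absolute value at most ϑ. Thus
$$\|X\|_F^2=\langle X\circ X,J\rangle\le\langle X\circ X,Q\rangle\le\vartheta\|PX\|_F^2.\qquad■$$

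**Lemma 7** *For every symmetric $R$ there is $Y\in L$ with $Y\succeq R$ and $\|Y\|_F\le\kappa(G)\|R_+\|_F$.*

**Proof** Put $r=\kappa(G)\|R_+\|_F$. The set $\{Y-Z: Y\in L,\ \|Y\|_F\le r,\ Z\succeq0\}$ is closed and convex. Suppose it does not contain $R$. Then some $X$ has $\langle X,R\rangle$ strictly greater than the supremum of $\langle X,\cdot\rangle$ over this set. Finiteness of the supremum forces $X\succeq0$, and the supremum then equals $r\|PX\|_F$. But
$$\langle X,R\rangle\le\langle X,R_+\rangle\le\|X\|_F\|R_+\|_F\le r\|PX\|_F,$$
a contradiction. ■

## 3. Learning a Kernel from Covers

We first compute a single cover, and then combine several covers into one kernel.

### 3.1 Computing One Cover

The only expensive operation is approximating $R_+$. We call this an *evaluation*.

**Lemma 8** *Given a symmetric $R$ and $\eta>0$, a symmetric matrix within Frobenius distance $\eta$ of $R_+$ can be computed with $O(\log(2+n\|R\|_F/\eta))$ matrix multiplications.*

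**Proof** See Appendix A.1. ■

Fix a unit vector $x$. For $Y\in L$ and $\mu\ge0$, define
$$\Delta(Y)=(xx^\top-Y)_+,\qquad F_\mu(Y)=\mu\operatorname{tr}Y+\tfrac12\|\Delta(Y)\|_F^2.$$
Thus $Y$ covers $x$ exactly when $\Delta(Y)=0$. The next lemma is the accelerated gradient method of Nesterov (1983), with approximate gradients as in d'Aspremont (2008).

**Lemma 9** *Let $Y_0\in L$, let $r>0$, and let $T\ge1$ be an integer. Put $\mathcal B=\{Y\in L:\|Y-Y_0\|_F\le r\}$. There is a procedure $\mathrm{Descend}(Y_0,\mu,r,T)$ that returns $Y\in\mathcal B$ with*
$$F_\mu(Y)\le\min_{\mathcal B}F_\mu+3r^2/T^2.$$
*It evaluates $\Delta$ at $T$ points of $\mathcal B$, to accuracy $r/(2T^2)$, and uses $O(Tn^2)$ other operations.*

**Proof** See Appendix A.2. ■

Algorithm 1 first minimizes the penalized trace. It then halves the constraint violation repeatedly, until the rest can be removed cheaply by adding a multiple of $I$.

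> **Algorithm 1** $\mathrm{Cover}(x;a,D,\delta)$, for $1\le a\le\sqrt n$ and $D,\delta>0$
>
> 1. Put $\beta=a\sqrt n$, $\mu=\delta/\beta^2$ and $m=\lceil\log_2(\sqrt n/a)\rceil$.
> 2. Let $Y_0=\mathrm{Descend}(0,\mu,D,\lceil\beta D/\delta\rceil)$.
> 3. Compute $d$ with $\|\Delta(Y_0)\|_F+\delta/(2\beta)\le d\le\|\Delta(Y_0)\|_F+\delta/\beta$.
> 4. For $j=0,\dots,m-1$, let $Y_{j+1}=\mathrm{Descend}(Y_j,0,2^{-j}ad,\lceil5a\rceil)$.
> 5. Compute $d'$ with $\|\Delta(Y_m)\|_F\le d'\le\|\Delta(Y_m)\|_F+\delta/n$. Return $Y=Y_m+d'I$.

**Lemma 10** *Algorithm 1 always returns a cover $Y$ of $x$. The number of evaluations is*
$$O\!\left(\frac{a\sqrt n\,D}{\delta}+a\log\frac{2\sqrt n}{a}\right).\tag{6}$$
*If $a\ge\kappa(G)$, then $\operatorname{tr}Y\le\operatorname{tr}Y^\circ+12\delta$ for every cover $Y^\circ$ of $x$ with $\|Y^\circ\|_F\le D$.*

**Proof** We have $xx^\top-Y_m\preceq\Delta(Y_m)\preceq d'I$, so $Y$ is a cover. Steps 3 and 5 need one evaluation each, and (6) follows.

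Assume $a\ge\kappa(G)$ and put $z=\|\Delta(Y_0)\|_F$. In Step 2 the error term of Lemma 9 is at most $3\delta^2/\beta^2=3\mu\delta$. Also $F_\mu(Y^\circ)=\mu\operatorname{tr}Y^\circ$. Hence
$$\operatorname{tr}Y_0+\frac{z^2}{2\mu}\le\operatorname{tr}Y^\circ+3\delta.\tag{7}$$

We claim that $\|\Delta(Y_j)\|_F\le2^{-j}d$ for $0\le j\le m$. This holds for $j=0$. Suppose it holds for some $j<m$. Lemma 7, applied to $R=xx^\top-Y_j$, gives a cover within distance $2^{-j}ad$ of $Y_j$. The minimum of $F_0$ over the ball in Step 4 is therefore zero. Lemma 9 yields
$$\|\Delta(Y_{j+1})\|_F^2\le\tfrac6{25}(2^{-j}d)^2\le(2^{-j-1}d)^2,$$
which proves the claim.

The radii in Step 4 sum to at most $2ad$. Since $|\operatorname{tr}R|\le\sqrt n\|R\|_F$, that step increases the trace by at most $2\beta d$. Step 5 increases it by $nd'\le n2^{-m}d+\delta\le\beta d+\delta$. Consequently
$$\operatorname{tr}Y\le\operatorname{tr}Y_0+3\beta d+\delta\le\operatorname{tr}Y_0+3\beta z+4\delta.$$
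Finally,
$$3\beta z\le \frac{z^2}{2\mu}+\frac92\beta^2\mu=\frac{z^2}{2\mu}+\frac92\delta.$$
Together with (7), this gives $\operatorname{tr}Y\le\operatorname{tr}Y^\circ+\frac{23}2\delta$. ■

In all our applications, $D$, $\delta$ and their reciprocals are bounded by a polynomial in $n/\varepsilon$. We always have $\delta/(2\beta)\le d\le1+D+\delta/\beta$. So the matrix norms and reciprocal accuracies in Algorithm 1 are polynomially bounded too, whether or not $a\ge\kappa(G)$. By Lemma 8, each evaluation takes $O(\log(n/\varepsilon))$ multiplications.

### 3.2 Combining Multiple Covers

A cover of small trace may serve a few vertices poorly. We increase the weights of those vertices by an update in the style of Arimoto (1972) and Blahut (1972). We then average the covers after rescaling. This last step is an explicit form of the convexity of the theta body (Grötschel et al., 1986).

> **Algorithm 2** $\mathrm{Kernel}(N,a,D,\delta)$
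>
> 1. Put $w^0=e/n$.
> 2. For $s=0,\dots,N-1$, let $Y^s=\mathrm{Cover}(\sqrt{w^s};a,D,\delta)$ and $w^{s+1}_i=Y^s_{ii}/\operatorname{tr}Y^s$.
> 3. Let $\Lambda_s$ be diagonal with entries $\sqrt{w^s_i}/Y^s_{ii}$, and put $W=\frac1N\sum_s\Lambda_sY^s\Lambda_s$.
> 4. Return the matrix $K_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$ and the number $v=\max_i1/W_{ii}$.

**Lemma 11** *The output of Algorithm 2 satisfies $K\in\mathcal K(G)$ and*
$$\vartheta\le\omega(K)\le v\le n^{1/N}\max_s\operatorname{tr}Y^s.$$

**Proof** Since $Y^s_{ii}\ge w_i^s$, every $w^s$ is a positive probability vector, and the algorithm is well defined. Put $y_i^s=w_i^s/Y^s_{ii}$ and $\bar y=\frac1N\sum_sy^s$.

The matrix $\Lambda_sY^s\Lambda_s$ lies in $L$ and has diagonal $y^s$. It dominates $y^s(y^s)^\top$, because $\Lambda_s\sqrt{w^s}=y^s$. Thus $W\in L$ has diagonal $\bar y$, and
$$W\succeq\frac1N\sum_sy^s(y^s)^\top\succeq\bar y\bar y^\top.$$
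It follows that $K\in\mathcal K(G)$ and $K\succeq\sqrt{\bar y}\sqrt{\bar y}^{\,\top}$. For $\alpha\ge0$ we get $\alpha^\top K\alpha\ge(e^\top\alpha)^2/v$. Hence $\omega(K)\le\max_z(2z-z^2/v)=v$. Theorem 1 gives $\vartheta\le\omega(K)$.

For the last inequality, note that $y^s_i=w_i^s/(w_i^{s+1}\operatorname{tr}Y^s)$. The AM–GM inequality and telescoping give
$$\bar y_i\ge\Bigl(\frac{w_i^0}{w_i^N\prod_s\operatorname{tr}Y^s}\Bigr)^{1/N}\ge\frac{n^{-1/N}}{\max_s\operatorname{tr}Y^s}.\qquad■$$

## 4. The SVM−ϑ Property with a Learned Kernel

### 4.1 Arbitrary Graphs

The following is our main result.

**Theorem 12** *There is a deterministic algorithm that, given any graph $G$ on $n$ vertices and $\varepsilon\in(0,1]$, returns $K\in\mathcal K(G)$ and a number $v$ such that*
$$\vartheta(G)\le\omega(K)\le v\le(1+\varepsilon)\vartheta(G).$$
*It uses $O(\varepsilon^{-2}\sqrt n\log^2n)$ evaluations, and*
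$$O\bigl(\varepsilon^{-2}\sqrt n\;\mathsf M(n)\log^2n\,\log(n/\varepsilon)\bigr)$$
*arithmetic operations in total.*

**Proof** For each $t\in\{n,n/2,n/4,\dots\}$ with $t\ge1$, run Algorithm 2 with
$$N=\lceil4\varepsilon^{-1}\ln n\rceil,\qquad a=D=\sqrt t,\qquad\delta=\varepsilon t/72.\tag{8}$$
Return the output with the least $v$. By Lemma 11, every run satisfies $\vartheta\le\omega(K)\le v$.

At least one run has $\vartheta\le t\le2\vartheta$. In that run $a\ge\kappa(G)$ by Lemma 6. By Lemma 5, each $\sqrt{w^s}$ has an optimal cover of norm at most $D$. Lemma 10 and (5) therefore give, for every $s$,
$$\operatorname{tr}Y^s\le h(\sqrt{w^s})+\varepsilon\vartheta/3\le(1+\varepsilon/3)\vartheta.\tag{9}$$
By Lemma 11,
$$v\le \exp(\varepsilon/4)(1+\varepsilon/3)\vartheta\le \exp(7\varepsilon/12)\,\vartheta\le2^\varepsilon\vartheta\le(1+\varepsilon)\vartheta.\tag{10}$$

For every $t$ we have $a\sqrt nD/\delta=72\sqrt n/\varepsilon$ and $a\log(2\sqrt n/a)=O(\sqrt n)$. So each cover takes $O(\sqrt n/\varepsilon)$ evaluations, by (6). There are $O(\log n)$ runs with $N$ covers each. Each evaluation takes $O(\log(n/\varepsilon))$ multiplications, and the remaining work is $O(n^2)$ per evaluation. ■

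Alman et al. (2025) proved $\mathsf M(n)=O(n^{2.3714})$. The cost is therefore $O(n^{2.872})$ for fixed $\varepsilon$, and even for $\varepsilon=1/\log_2 n$. With the exponent $9/4$ of a recent preprint (OpenAI, 2026), it becomes $n^{2.75+o(1)}$.

Theorem 12 applies in particular to $G(n,p)$ at every density, and to planted subgraphs of every size.

### 4.2 Random Graphs

For random graphs of constant density, a different choice of parameters reduces the cost to nearly that of one matrix multiplication.

**Theorem 13** *Let the edges of $G$ be independent, with arbitrary probabilities in $[p,1-q]$, where $p,q>0$. Given $G$, $p$, $q$ and $\varepsilon\in(0,1]$, one can compute $K\in\mathcal K(G)$ using*
$$O\bigl(\varepsilon^{-3}(pq)^{-1}\log^8n\bigr)$$
*evaluations, such that $\omega(K)\le(1+\varepsilon)\vartheta(G)$ with probability at least $1-2/n$.*

For fixed $p,q$ and $\varepsilon=1/\log_2 n$, this gives the factor $1+o(1)$ in $\tilde O(\mathsf M(n))$ operations. The model of Proposition 3(b) is included. The proof needs two lemmas.

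**Lemma 14** *There is an absolute constant $C_0$ with the following property. If the edges of $G$ are independent and each has probability at least $p$, then $\kappa(G)^2\le C_0p^{-1}\log^3n$ with probability at least $1-1/n$.*

**Proof** See Appendix B. ■

**Lemma 15** *Suppose $a\ge\kappa(G)$ and $b\ge\kappa(\bar G)$. Then $\vartheta\ge\sqrt n/b$. Moreover, for $0<\delta\le\vartheta$, every unit vector $x$ has a cover with trace at most $\vartheta+\delta$ and Frobenius norm at most $6ab\vartheta/\delta$.*

**Proof** The projection of a matrix in $L(G)$ onto $L(\bar G)$ is its diagonal. Thus every positive semidefinite $Y\in L(G)$ satisfies
$$\|Y\|_F\le b\Bigl(\sum_iY_{ii}^2\Bigr)^{1/2}.\tag{11}$$
For the matrix $Q$ of (3), this gives $n\le\|Q\|_F\le b\vartheta\sqrt n$, which is the first assertion.

Put $\sigma=(\delta/2a)^2$ and $S=\{i:x_i^2>1/\sigma\}$, so that $|S|\le\sigma$. Let $x'=x-x_S$ and $\theta=\|x_S\|^2$. The matrix $Y'=\operatorname{diag}(x')\,Q\operatorname{diag}(x')$ covers $x'$ and has trace $(1-\theta)\vartheta$. By (11),
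$$\|Y'\|_F\le b\vartheta/\sqrt\sigma=2ab\vartheta/\delta.$$
If $\theta=0$, we are done.

Otherwise, Lemma 7 gives a cover $Y''$ of $x_S$ with $\|Y''\|_F\le a\theta$. Setting its rows and columns outside $S$ to zero preserves both properties. We may therefore assume $\operatorname{tr}Y''\le a\theta\sqrt{|S|}\le\theta\delta/2$. By the Cauchy–Schwarz inequality,
$$xx^\top\preceq\frac{x'x'^\top}{1-\theta/2}+\frac{x_Sx_S^\top}{\theta/2}\preceq\frac{Y'}{1-\theta/2}+\frac{Y''}{\theta/2}.$$
The last matrix has trace at most $\vartheta+\delta$. Its norm is at most $4ab\vartheta/\delta+2a\le6ab\vartheta/\delta$. ■

**Proof (of Theorem 13)** Put
$$a^2=\min\{n,\ C_0p^{-1}\log^3n\},\qquad b^2=\min\{n,\ C_0q^{-1}\log^3n\}.$$
By Lemmas 6 and 14, with probability at least $1-2/n$ we have $a\ge\kappa(G)$ and $b\ge\kappa(\bar G)$.

For each $t\in\{n,n/2,\dots\}$ with $t\ge\sqrt n/b$, run Algorithm 2 with this $a$, with $N$ as in (8), and with
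$$\delta=\varepsilon t/78,\qquad D=6abt/\delta.$$
Keep the output with the least $v$.

On the event above, $\vartheta\ge\sqrt n/b$ by Lemma 15, so some run has $\vartheta\le t\le2\vartheta$. In that run, Lemmas 10 and 15 give
$$\operatorname{tr}Y^s\le\vartheta+13\delta\le(1+\varepsilon/3)\vartheta$$
for all $s$. Then (10) applies.

In every run, $t\ge\sqrt n/b$ implies $a\sqrt nD/\delta=O(a^2b^2/\varepsilon^2)$. By (6), the total number of evaluations is
$$O\bigl((\varepsilon^{-2}a^2b^2+a\log n)\,\varepsilon^{-1}\log^2n\bigr),$$
which is within the stated bound. ■

### 4.3 Finding Planted Cliques Against an Adversary

We work in the complement, so that the planted set is independent. Draw $G(n,p)$ and delete all edges inside a fixed set $S$ of size $k$. An adversary who sees the result may then add any edges that do not lie inside $S$.

Feige and Krauthgamer (2000) recover $S$ in this model, for $p=1/2$ and $k\ge C\sqrt n$, by solving the SDP for ϑ. Without the adversary, nearly linear time suffices (Deshpande and Montanari, 2015). We show that the weights of Algorithm 2 locate $S$, so the SDP need not be solved accurately.

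**Theorem 16** *For each fixed $p\in(0,1)$ there is a constant $C$ such that the following holds for $k\ge C\sqrt n$. An algorithm that is given $G$, $p$ and $k$ recovers $S$ exactly in $\tilde O(\sqrt n\,\mathsf M(n))$ operations, with high probability and against every adversary.*

The main step is deterministic.

**Lemma 17** *Let $\varepsilon\in(0,1]$, and let $S$ be an independent set of size $k$ with $\vartheta(G-S)\le\varepsilon^2k$. Run Algorithm 2 with the parameters (8) for $t=\min\{2k,n\}$. Choose $s$ maximizing $\operatorname{tr}Y^s$, and let $\hat S$ index the $k$ largest entries of $w^s$. Then $|\hat S\setminus S|\le8\varepsilon k$.*

**Proof** The SVM value of a block diagonal kernel is the sum of the values of its blocks. By Theorem 1, $k\le\vartheta\le k+\vartheta(G-S)\le2k$. Thus $\vartheta\le t\le2\vartheta$, and (9) holds. Put $x=\sqrt{w^s}$. Lemma 11 and (9) give
$$h(x)\ge\bigl(\exp(-\varepsilon/4)-\varepsilon/3\bigr)\vartheta\ge(1-\varepsilon)k.$$

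The matrices in (4) have entries at most 1, so $h(x_S)\le(e_S^\top x)^2$. Applying (5) in $G-S$ and padding with zeros gives $h(x-x_S)\le\varepsilon^2k$. The triangle inequality for $\sqrt h$ now yields $e_S^\top x\ge(1-2\varepsilon)\sqrt k$. Equivalently,
$$\|x-e_S/\sqrt k\|^2\le4\varepsilon.$$
Match the vertices $i\in S\setminus\hat S$ with the vertices $j\in\hat S\setminus S$. Each pair has $x_j\ge x_i\ge0$. It therefore contributes at least $(x_i-1/\sqrt k)^2+x_i^2\ge1/(2k)$ to this squared distance. So there are at most $8\varepsilon k$ pairs. ■

**Proof (of Theorem 16)** Take $\varepsilon=p/40$. For fixed $p$, we have $\vartheta(G(n,p))=O(\sqrt n)$ with high probability (Juhász, 1982). Deleting vertices and adding edges cannot increase ϑ. Thus $\vartheta(G-S)\le\varepsilon^2k$ when $C$ is large enough.

By the Chernoff bound, with probability at least $1-n\exp(-pk/8)$ every vertex outside $S$ has at least $pk/2$ neighbours in $S$. The adversary cannot destroy this property.

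Lemma 17 gives $|\hat S\setminus S|=|S\setminus\hat S|\le pk/5$. A vertex of $S$ therefore has at most $pk/5$ neighbours in $\hat S$, while every other vertex has at least $3pk/10$. Return the vertices with at most $pk/4$ neighbours in $\hat S$. ■

## 5. Conclusion

One SVM approximates ϑ within a factor $1+\varepsilon$ on every graph, and a suitable kernel can be found deterministically in subcubic time. On random graphs with edge probabilities bounded away from 0 and 1, it can be found in nearly matrix multiplication time. We have not proved the latter bound for all graphs. Our bounds are asymptotic and count arithmetic operations, and the subcubic exponent relies on fast matrix multiplication. We have not tested the algorithms experimentally.

## Appendix A. The Numerical Subroutines

### A.1 Proof of Lemma 8

Assume $R\ne0$. We use the Newton–Schulz iteration for the matrix sign (see Higham, 2008):
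$$S_0=R/\|R\|_F,\qquad S_{k+1}=(3S_k-S_k^3)/2.$$
The output is $(R+RS_k)/2$, which is exact on the null space of $R$.

On an eigenvector of $R$ with eigenvalue $\lambda\ne0$, the matrix $S_k$ acts as $\operatorname{sign}(\lambda)s_k$. Here $s_0=|\lambda|/\|R\|_F$ and $s_k\in(0,1]$. Direct calculation gives
$$\frac{1-s_{k+1}}{s_{k+1}}=\frac{1-s_k}{s_k}\cdot\frac{2-s_k-s_k^2}{3-s_k^2}\le\frac23\cdot\frac{1-s_k}{s_k}.$$
The error on this eigenvector is therefore $|\lambda|(1-s_k)/2\le(2/3)^k\|R\|_F$. So the Frobenius error is at most $\sqrt n\,(2/3)^k\|R\|_F$. ■

### A.2 Proof of Lemma 9

The number $\|\Delta(Y)\|_F$ is the distance from $Y-xx^\top$ to the semidefinite cone. Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Hence $F=F_\mu$ has these properties on $L$, with $\nabla F(Y)=\mu I-P\Delta(Y)$.

Put $\eta=r/(2T^2)$, $c_k=(k+1)/2$ and $C_k=k(k+1)/4$. Then $C_{k+1}=C_k+c_k\ge c_k^2$. Starting from $Z_0=Y_0$, compute
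$$V_k=\frac{C_kY_k+c_kZ_k}{C_{k+1}},\qquad Z_{k+1}=\Pi_{\mathcal B}(Z_k-c_kH_k),\qquad Y_{k+1}=\frac{C_kY_k+c_kZ_{k+1}}{C_{k+1}}.$$
Here $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$. The matrix $H_k\in L$ is within distance $\eta$ of $\nabla F(V_k)$ and costs one evaluation. All of $V_k$, $Y_k$ and $Z_k$ lie in $\mathcal B$. The procedure returns $Y_T$.

Let $\ell(Y)=F(V_k)+\langle\nabla F(V_k),Y-V_k\rangle$, so that $\ell\le F$. Since $Y_{k+1}-V_k=c_k(Z_{k+1}-Z_k)/C_{k+1}$, smoothness gives
$$C_{k+1}F(Y_{k+1})\le C_kF(Y_k)+c_k\ell(Z_{k+1})+\tfrac12\|Z_{k+1}-Z_k\|_F^2.$$
For any $U\in\mathcal B$, convexity and the accuracy of $H_k$ give
$$\ell(Z_{k+1})\le F(U)+\langle H_k,Z_{k+1}-U\rangle+2r\eta.$$
The optimality condition for the projection gives
$$2c_k\langle H_k,Z_{k+1}-U\rangle\le\|Z_k-U\|_F^2-\|Z_{k+1}-U\|_F^2-\|Z_{k+1}-Z_k\|_F^2.$$
Combining these inequalities and summing over $k<T$, we obtain
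$$C_T\bigl(F(Y_T)-F(U)\bigr)\le r^2/2+2r\eta C_T.$$
Since $C_T\ge T^2/4$, this yields $F(Y_T)-F(U)\le3r^2/T^2$. ■

## Appendix B. The Parameter κ of a Random Graph

We prove Lemma 14. The large entries of a Gram matrix can be located from short sign vectors. There are few enough choices of these vectors for a union bound.

### B.1 A Union Bound

Let $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2\sqrt n\rceil\}$. For $\tau\in\mathcal T$, put $d_\tau=\lceil600\tau^{-2}\ln n\rceil$. Given a nonempty $S\subseteq[n]$ and vectors $\sigma_i\in\{\pm1\}^{d_\tau}$ for $i\in S$, define
$$H=\bigl\{\{i,j\}\subseteq S:\ i\ne j,\ |\sigma_i^\top\sigma_j|\ge\tau d_\tau/2\bigr\}.$$
For fixed $\tau$ and $|S|=s$, there are at most $n^s2^{sd_\tau}\le \exp(sd_\tau)$ choices of $(S,\sigma)$. If $|H|\ge16sd_\tau/p$, the Chernoff bound gives
$$\Pr\bigl[|H\cap E|<p|H|/2\bigr]\le \exp(-p|H|/8)\le \exp(-2sd_\tau).$$
We have $\sum_{\tau\in\mathcal T}\sum_{s\ge1}\exp(-sd_\tau)\le1/n$. So with probability at least $1-1/n$, all choices of $\tau$, $S$ and $\sigma$ satisfy
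$$|H|\le\frac2p|H\cap E|+\frac{16|S|d_\tau}p.\tag{12}$$
Fix a graph for which (12) holds.

### B.2 Gram Matrices of Unit Vectors

Let $\Gamma$ be the Gram matrix of unit vectors $u_i$, $i\in S$, padded with zeros outside $S$. Fix $\tau\in\mathcal T$. Take independent standard Gaussian vectors $g_1,\dots,g_{d_\tau}$, and let $\sigma_{il}=\operatorname{sign}(g_l^\top u_i)$. The random hyperplane identity (see Goemans and Williamson, 1995) states that
$$\mathbb E\,\sigma_{il}\sigma_{jl}=\tfrac2\pi\arcsin\Gamma_{ij}.$$
By Hoeffding's inequality, $\sigma_i^\top\sigma_j/d_\tau$ differs from this mean by more than $\tau/10$ with probability at most $2\exp(-d_\tau\tau^2/200)\le2n^{-3}$. Hence some choice of $\sigma$ has error at most $\tau/10$ for all pairs.

For $|z|\le1$ we have $\frac2\pi|z|\le|\frac2\pi\arcsin z|\le|z|$. So the corresponding set $H_\tau$ contains every pair with $|\Gamma_{ij}|\ge\tau$, and contains only pairs with $|\Gamma_{ij}|\ge2\tau/5$.

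Pairs with $|\Gamma_{ij}|<\min\mathcal T\le n^{-1/2}$ contribute at most $|S|$ to $\sum_{i<j}\Gamma_{ij}^2$. Every other pair satisfies $\tau\le|\Gamma_{ij}|\le2\tau$ for some $\tau\in\mathcal T$. By (12),
$$\sum_{i<j}\Gamma_{ij}^2\le|S|+4\sum_\tau\tau^2|H_\tau|\le|S|+\frac8p\sum_{\{i,j\}\in E}\ \sum_{\tau\le5|\Gamma_{ij}|/2}\tau^2+\frac{64|S|}p\sum_\tau\tau^2d_\tau.$$
The inner geometric sum is at most $\frac{25}3\Gamma_{ij}^2$, and $\sum_\tau\tau^2d_\tau=O(\log^2n)$. Also $\|P\Gamma\|_F^2=|S|+2\sum_{\{i,j\}\in E}\Gamma_{ij}^2$. Thus, for an absolute constant $C_1$,
$$\|\Gamma\|_F\le C_1p^{-1/2}\log n\,\|P\Gamma\|_F.\tag{13}$$

### B.3 General Positive Semidefinite Matrices

Let $X\ne0$ be the Gram matrix of vectors $z_1,\dots,z_n$, scaled so that $\max_iX_{ii}=1$. Put $\ell=\lceil\log_2n\rceil$. For $1\le k\le\ell$, let $S_k=\{i:2^{-k}<X_{ii}\le2^{1-k}\}$, and let $S_0$ contain the remaining indices. Let $X_k$ be the principal submatrix of $X$ on $S_k$, padded with zeros. Then
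$$\|X\|_F=\Bigl\|\sum_iz_iz_i^\top\Bigr\|_F\le\sum_{k=0}^\ell\Bigl\|\sum_{i\in S_k}z_iz_i^\top\Bigr\|_F=\sum_{k=0}^\ell\|X_k\|_F.$$

The first term satisfies $\|X_0\|_F\le\operatorname{tr}X_0\le1\le\|PX\|_F$. For $k\ge1$, each entry of $X_k$ is the corresponding entry of a Gram matrix of unit vectors, multiplied by a factor in $(2^{-k},2^{1-k}]$. So (13) gives
$$\|X_k\|_F\le2C_1p^{-1/2}\log n\,\|PX_k\|_F.$$
The matrices $PX_k$ are disjoint blocks of $PX$, so $\sum_{k\ge1}\|PX_k\|_F\le\sqrt\ell\,\|PX\|_F$. Therefore
$$\|X\|_F\le\bigl(1+2C_1p^{-1/2}\sqrt\ell\,\log n\bigr)\|PX\|_F,$$
which proves Lemma 14. ■

## References

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

T. Ando and M. Lin. Proof of a conjectured lower bound on the chromatic number of a graph. *Linear Algebra and its Applications*, 485, 2015.

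S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory*, 18, 1972.

R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18, 1972.

T.-H. H. Chan, K. L. Chang, and R. Raman. An SDP primal-dual algorithm for approximating the Lovász-theta function. *Algorithmica*, 69, 2014.

A. Coja-Oghlan. The Lovász number of random graphs. *Combinatorics, Probability and Computing*, 14, 2005.

G. Coutinho, T. J. Spier, and S. Zhang. Conic programming to understand sums of squares of eigenvalues of graphs. arXiv:2411.08184, 2024.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19, 2008.

Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15, 2015.

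U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures and Algorithms*, 16, 2000.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

M. Grötschel, L. Lovász, and A. Schrijver. Relaxations of vertex packing. *Journal of Combinatorial Theory, Series B*, 40, 1986.

N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang. Solving SDP faster: A robust IPM framework and efficient implementation. In *FOCS*, 2022.

G. Iyengar, D. J. Phillips, and C. Stein. Approximating semidefinite packing programs. *SIAM Journal on Optimization*, 21, 2011.

V. Jethava, A. Martinsson, C. Bhattacharyya, and D. Dubhashi. Lovász ϑ function, SVMs and finding dense subgraphs. *Journal of Machine Learning Research*, 14:3495–3536, 2013.

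F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica*, 2, 1982.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

C. J. Luz and A. Schrijver. A convex quadratic characterization of the Lovász theta number. *SIAM Journal on Discrete Mathematics*, 19, 2006.

J. Malick, J. Povh, F. Rendl, and A. Wiegele. Regularization methods for semidefinite programming. *SIAM Journal on Optimization*, 20, 2009.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110, 2007.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.
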